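# A short convergence proof for dual-norm multilevel quantization in one dimension with nearly constant density

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Du and Emelianenko stated that their multilevel scheme for one-dimensional centroidal Voronoi tessellations converges at a rate independent of the numbers of generators and levels, for densities $1+\varepsilon g$ with $g$ smooth and $\varepsilon$ small. We give a self-contained proof based on Parseval's identity. The norm in their objective is unspecified. We take the discrete $H^{-1}$ norm, and show that the statement is false for the Euclidean norm. With exact unconstrained corrections on quasi-uniform bisection meshes, each V-cycle multiplies the objective by at most $3/4$. For $k$ generators this holds from every initial configuration if $|\varepsilon|\le ck^{-3/2}$. It holds with a threshold independent of $k$ if the initial gaps are $O(1/k)$. Corrections constrained to preserve the order of the generators are covered for the hierarchical basis with pre-smoothing, with a threshold depending on $k$.

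KEY WORDS: centroidal Voronoi tessellations; multilevel method; hierarchical basis; uniform convergence

## 1. INTRODUCTION

A scalar quantizer replaces each point of $[0,1]$ by the nearest of $k$ *generators* $z_1\le\dots\le z_k$. The points assigned to $z_i$ form its Voronoi cell $V_i$. Given a positive density $\rho$, the mass and centroid of this cell and the *energy* of the quantizer are

$$R_i=\int_{V_i}\rho,\qquad T_i(z)=\frac1{R_i}\int_{V_i}x\rho(x)\,dx,\qquad H(z)=\sum_{i=1}^k\int_{V_i}|x-z_i|^2\rho(x)\,dx.$$

A fixed point of $T$ is a *centroidal Voronoi tessellation* (CVT). The energy has a minimizer, and every minimizer is a CVT; see Reference [1] for these facts and for applications.

Lloyd's iteration $z\leftarrow T(z)$ [2] becomes slow for large $k$, which has prompted several multilevel methods [3–6]. Du and Emelianenko [4] apply successive subspace corrections to the preconditioned objective

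$$\tilde H(z)=\|R\nabla H(z)\|^2,\qquad R=\operatorname{diag}\{R_i^{-1}\},\qquad R\nabla H(z)=2(z-T(z)),\tag{1}$$

on $W=\{0=z_0\le z_1\le\dots\le z_{k+1}=1\}$. Their Theorem 4.1 asserts that, for $\rho=1+\varepsilon g$ with $\varepsilon$ small, the objective contracts in each cycle by a factor $C/(1+C)$ independent of $k$ and of the number of levels.

The proof is outlined in Reference [4] and deferred to Reference [5]. We have not had access to the text of the latter, so our comparisons refer to the outline. It requires the bounds

$$K\|w-v\|_{1,W}^2\le(\tilde H'(w)-\tilde H'(v),w-v)\le L\|w-v\|_{1,W}^2,\qquad w,v\in W,\tag{2}$$

where $\|y\|_{1,W}^2=k^{-1}\sum_i(y_i-y_{i-1})^2$. It also requires a stable decomposition with constant $C_1$ and a non-linear strengthened Cauchy–Schwarz inequality with constant $C_2$. The theory of Tai and Xu [7] then yields $C=C_1^2C_2^2L/K^3$. Chen, Hu and Wise [8] shortened that theory, keeping hypotheses of the same three kinds. Park [9] recently found the sharp rate for a quadratic energy plus a convex term.

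The proof given here needs no abstract convergence theorem and no estimate between pairs of levels. We expand the residual at the bottom of the V-cycle in the hierarchical basis, and read off each coefficient from the optimality condition of one line search. The orthogonality of this basis in one dimension is classical: it is the Faber–Schauder system (see Reference [10] for hierarchical bases in multilevel methods). Bounding the corrections by the decrease of the objective is taken from References [7, 8]. The view of the generators as values of a function, for nearly constant densities, also appears in Reference [11].

The statement in Reference [4] has to be made precise in three respects.

1. *The norm in (1).* We use a discrete $H^{-1}$ norm. Up to equivalence and scaling, no other norm allows (2) with $L/K$ bounded.
2. *The size of $\varepsilon$.* For all starting points in $W$, our threshold depends on $k$, although the rate does not. For starting points bounded in $H^1$, neither does. We do not prove a single threshold for all $k$ and all of $W$. With the constant $C$ above, no such statement holds.
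3. *The ordering constraint.* Reference [4] minimizes along lines and takes the result to lie in $W$. We minimize along the whole line, allowing intermediate iterates to leave $W$. We also treat minimization restricted to $W$ for the hierarchical basis with pre-smoothing. For the full nodal basis, the restricted version has no uniform contraction factor.

Section 2 describes the algorithm, Section 3 proves convergence, and Section 4 gives the counterexamples behind these three points.

## 2. THE MULTILEVEL ALGORITHM

### 2.1. Space decomposition

Let $x_0=0$, $x_{k+1}=1$ and $x_i=(i-\frac12)/k$ for $1\le i\le k$. We identify a vector $z$ with the continuous piecewise linear function satisfying $z(x_i)=z_i$. The identity function $\iota$ then represents the CVT of the constant density. Let $U$ be the space of such functions vanishing at both ends, and put $X=\iota+U\supset W$. Write

$$(z,v)=\int_0^1z'v',\qquad \|z\|^2=(z,z).$$

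On $U$ we have $\|v\|_\infty\le\|v\|$ and $k\|v\|_{1,W}\le\|v\|\le\sqrt2\,k\|v\|_{1,W}$. Also $\iota\perp U$, so $\|z\|^2=1+\|z-\iota\|^2$ on $X$.

Take nested meshes $\mathcal T_0,\dots,\mathcal T_J$, where $\mathcal T_0$ has the single element $[0,1]$ and $\mathcal T_J$ has the nodes $x_i$. Each refinement cuts an element into at most two pieces. The elements of $\mathcal T_\ell$ have lengths between $\kappa^{-1}2^{-\ell}$ and $\kappa2^{-\ell}$. Repeatedly halving the number of fine elements, with rounding, gives such meshes for every $k$ with $\kappa=4$.

Let $U_\ell\subset U$ be the finite element space of $\mathcal T_\ell$. Its nodal basis functions, scaled so that $\|\psi\|=1$, are the *hats* of level $\ell$. A hat is *new* if its node is not a node of $\mathcal T_{\ell-1}$. The new hats of level $\ell$ are supported on distinct elements of $\mathcal T_{\ell-1}$, where their derivatives have mean zero. They are therefore orthogonal to each other and to $U_{\ell-1}$. Hence **the new hats of all levels form an orthonormal basis $\Psi$ of $U$.**

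### 2.2. The objective

We may assume $\varepsilon\ge0$. Extend $g$ to a compactly supported $C^3$ function on $\mathbb R$, and take $\varepsilon$ so small that $\rho\ge\frac12$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $g$ and $\kappa$.

Put $Q_i=[(i-1)/k,i/k]$. For $z\in W$, the Voronoi cell $V_i$ is exactly $z(Q_i)$, including for $i=1$ and $i=k$. Its midpoint and length are the linear functionals

$$s_i(z)=\tfrac12\left(z(\tfrac{i-1}k)+z(\tfrac ik)\right),\qquad t_i(z)=\int_{Q_i}z'.$$

An interval with midpoint $s$ and length $t$ has centroid

$$s+\varepsilon t\,\frac{\int\tau g(s+t\tau)\,d\tau}{\int\rho(s+t\tau)\,d\tau}=s+t^2a(s,t),\qquad a(s,t)=\varepsilon\,\frac{\int(\frac18-\frac{\tau^2}2)g'(s+t\tau)\,d\tau}{\int\rho(s+t\tau)\,d\tau}.\tag{3}$$

The integrals run over $[-\frac12,\frac12]$, and the equality is an integration by parts. The function $a$ and its derivatives up to order two are $O(\varepsilon)$ on $\mathbb R^2$. Formula (3) defines $T$ on all of $X$.

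In (1) we use the dual norm

$$\|f\|_*=2k\max\Big\{\sum_if_iv_i:\ v\in U,\ \|v\|=1\Big\}.$$

The factor $2k$ affects neither the iterates nor the rate. Since $4k(z_i-s_i(z))=z'(x_i-)-z'(x_i+)$, summation by parts gives, for $v\in U$,

$$4k\sum_i(z_i-T_i(z))v_i=(z,v)-\sum_i\phi_i(z)v_i,\qquad \phi_i=4k\,t_i^2\,a(s_i,t_i).$$

Define $N(z)\in U$ by $(N(z),v)=\sum_i\phi_i(z)v_i$. Then

$$\tilde H(z)=\|G(z)\|^2,\qquad G(z)=z-\iota-N(z).\tag{4}$$

### 2.3. Description of the algorithm

A *step* along a hat $\psi$ replaces $z$ by a minimizer of $\tilde H$ on the line $z+\mathbb R\psi$. A *sweep* on level $\ell$ makes one step along each hat of that level (nodal basis) or along each new hat (hierarchical basis), in any fixed order.

**Algorithm 2.1.** The $V(\nu_1,\nu_2)$ scheme (Algorithm 4.1 of Reference [4])

*Input:* $z^0\in W$; integers $\nu_1,\nu_2\ge0$, not both zero; a coarsest level $\ell_0\ge1$.

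*Output:* the iterates $z^n$ after $n$ cycles.

*Method* (one cycle):

1. For $\ell=J,\dots,\ell_0+1$, make $\nu_1$ sweeps on level $\ell$.
2. Replace $z$ by a minimizer of $\tilde H$ on $z+U_{\ell_0}$.
3. For $\ell=\ell_0+1,\dots,J$, make $\nu_2$ sweeps on level $\ell$.

The minimizers exist by Lemma 3.1(a).

## 3. UNIFORM CONVERGENCE

### 3.1. Two technical lemmas

For $M\ge1$, let $B=\{z\in X:\|z\|\le M\}$ and $\delta=\varepsilon M^3$. Throughout, $\delta$ is below a small constant depending only on $g$ and $\kappa$. We repeatedly use the Cauchy–Schwarz bound

$$k\,t_i(v)^2\le k\Big(\int_{Q_i}|v'|\Big)^2\le\int_{Q_i}|v'|^2.\tag{5}$$

**Lemma 3.1**

(a) Every $z\in X$ satisfies $\|z\|^2\le4+2\tilde H(z)$.

(b) For $z,w\in B$ and $v\in U$, we have $\|G(z)\|\le2\|z\|$ and

$$\tfrac12\|z-w\|\le\|G(z)-G(w)\|\le2\|z-w\|,\qquad \tfrac12D^2\tilde H(z)(v,v)=(1+O(\delta))\|v\|^2.$$

*Proof*

(a) Let $\omega_i=\int_{Q_i}|z'|$. The two expressions in (3) give $|\phi_i|\lesssim\varepsilon k\min(\omega_i,\omega_i^2)$. If $\phi_i\ne0$, then $z(Q_i)$ meets the support of $g$, so $|z_i-x_i|\lesssim1+\omega_i$. Thus $|(N(z),z-\iota)|\lesssim\varepsilon k\sum_i\omega_i^2\le\varepsilon\|z\|^2$. For small $\varepsilon$,

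$$\|z\|^2=1+(G(z)+N(z),z-\iota)\le1+\tfrac12\tilde H(z)+\tfrac34\|z\|^2.$$

(b) With $a_i=a(s_i(z),t_i(z))$, the product rule gives

$$D\phi_i(z)v=8k\,a_i\,t_i(z)t_i(v)+O\big(\varepsilon k\,t_i(z)^2\|v\|_\infty\big)\tag{6}$$

and $|D^2\phi_i(z)(v,v)|\lesssim\varepsilon k\big(t_i(v)^2+t_i(z)^2\|v\|_\infty^2\big)$. Summing over $i$ with (5), we see that $N$, $DN$ and $D^2N$ have norm $O(\varepsilon M^2)$ on the convex set $B$. The claims follow from (4) and

$$\tfrac12D^2\tilde H(v,v)=\|v-DN\,v\|^2-(G,D^2N(v,v)).\qquad\square$$

The second lemma is needed only to keep $k$ out of the smallness condition. For a hat $\psi$ of level $\ell$, let $\Lambda=\{1\le i\le k:x_i\in\operatorname{supp}\psi\}$ and put

$$I_\psi=\bigcup_{i\in\Lambda}Q_i,\qquad\|z\|_\psi=\|z'\|_{L^2(I_\psi)},\qquad\theta_\ell=2^{-\ell/2}+(2^\ell/k)^{1/2}.$$

Each $Q_i$ lies in $I_\psi$ for at most two new hats of a given level. Moreover $\sum_{\ell=1}^J\theta_\ell^2\lesssim1$, because $2^J\lesssim k$.

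**Lemma 3.2**

For $w,y\in B$ and a hat $\psi$ of level $\ell$,

$$|(N(w)-N(y),\psi)|\lesssim\varepsilon M\theta_\ell(\|w\|_\psi+\|y\|_\psi)\|w-y\|,$$

$$\|DN(w)\psi\|\lesssim\varepsilon|(w,\psi)|+\varepsilon M\theta_\ell\|w\|_\psi.$$

*Proof*

Put $h=2^{-\ell}$. The hat vanishes outside $I_\psi$, and $|I_\psi|\lesssim h$, $\|\psi\|_\infty\lesssim h^{1/2}$, $\|\psi'\|_\infty\lesssim h^{-1/2}$. For $z\in B$, (5) and (6) give

$$|(DN(z)v,\psi)|\le\|\psi\|_\infty\sum_{i\in\Lambda}|D\phi_i(z)v|\lesssim\varepsilon Mh^{1/2}\|z\|_\psi\|v\|.$$

Integrating along the segment from $y$ to $w$ proves the first bound.

For the second, take $v\in U$ with $\|v\|=1$. On $I_\psi$, the oscillations of $v$ and $w$ are $O(h^{1/2})$ and $O(Mh^{1/2})$. So there is a number $b=O(\varepsilon)$ such that $a(s_i(w),t_i(w))v_i=b+O(\varepsilon Mh^{1/2})$ for all $i\in\Lambda$. By (5) and (6),

$$(DN(w)\psi,v)=8b\sum_{i\in\Lambda}k\,t_i(w)t_i(\psi)+O(\varepsilon Mh^{1/2}\|w\|_\psi).$$

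If $\psi'$ is constant on $Q_i$, then $k\,t_i(w)t_i(\psi)=\int_{Q_i}w'\psi'$. There are at most three other indices, and for them both quantities are bounded by $\|\psi'\|_\infty\int_{Q_i}|w'|\lesssim(kh)^{-1/2}\|w\|_\psi$. The sum therefore equals $(w,\psi)+O(\theta_\ell\|w\|_\psi)$. $\square$

### 3.2. Convergence analysis

Let $u\in W$ be a CVT. Then $\tilde H(u)=0$, so the error in the objective is $d_n=\tilde H(z^n)$.

**Theorem 3.1**

Let $\rho=1+\varepsilon g$ with $g\in C^3[0,1]$, and use the norm $\|\cdot\|_*$ in (1). There is $c>0$, depending only on $g$ and $\kappa$, with the following property. If $|\varepsilon|\,\|z^0\|^3\le c$, then $u$ is the only CVT, and Algorithm 2.1 with either basis satisfies

$$d_n\le\tfrac34\,d_{n-1},\qquad\|z^n-u\|^2\le4d_n\qquad(n\ge1).$$

For $\varepsilon=0$, the factor $\frac34$ can be replaced by $\frac23$. The hypothesis holds

(i) for every $z^0\in W$, if $|\varepsilon|\le c(2k)^{-3/2}$;

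(ii) for every $k$ and every $z^0\in W$ whose gaps $z^0_{i+1}-z^0_i$ are at most $A/k$, if $|\varepsilon|\le c(2A)^{-3/2}$.

*Proof*

On $W$ we have $\|z\|^2\le\max z'\le2k\max_i(z_{i+1}-z_i)$, which gives (i) and (ii).

Take $M=4\|z^0\|$. By Lemma 3.1, $d_0\le4\|z^0\|^2$ and the set $\{\tilde H\le d_0\}$ lies in $B$. This set contains all intermediate iterates and all CVTs. Lemma 3.1(b) now gives uniqueness and the bound on $\|z^n-u\|$.

Consider one cycle, with objective $d$ at its start and $d^+$ at its end. Let $y$ be the iterate just after the coarse solve. On each level $\ell>\ell_0$ select one sweep: the last descending sweep if $\nu_1\ge1$, and otherwise the first ascending sweep. All corrections made between this sweep and $y$ lie in $U_{\ell-1}$.

Write the corrections of the selected sweep as $\alpha_\chi\chi$, where $\chi$ runs over its hats, and set $\sigma_\ell=\sum_\chi|\alpha_\chi\chi'|$. Let $y_\ell$ be the iterate at the start of this sweep. For a new hat $\psi$, let $w_\psi$ be the iterate just after its step in this sweep. On levels $\ell\le\ell_0$, put $w_\psi=y_\ell=y$ and $\sigma_\ell=0$.

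Let $S$ be the sum of all $\alpha_\chi^2$ over the selected sweeps. Each step ends at a stationary point of its line problem. By Taylor's formula and Lemma 3.1(b), it lowers $\tilde H$ by $(1+O(\delta))\alpha_\chi^2$. Hence

$$S\le2d\le M^2,\qquad S\le d-d^++O(\delta)d.\tag{7}$$

For $\psi\in\Psi$, stationarity at $w_\psi$ reads $(G(w_\psi),\psi-DN(w_\psi)\psi)=0$. By (4), this is the identity

$$(G(y),\psi)=(y-w_\psi,\psi)+\eta_\psi,\tag{8}$$

where

$$\eta_\psi=(N(w_\psi)-N(y),\psi)+(G(w_\psi),DN(w_\psi)\psi).$$

*The main term.* Let $\psi$ be new on level $\ell$. Up to sign and an element of $U_{\ell-1}$, the difference $y-w_\psi$ is a partial sum of the corrections of the selected sweep. As $\psi\perp U_{\ell-1}$, we get $|(y-w_\psi,\psi)|\le\|\sigma_\ell\|_{L^2(\operatorname{supp}\psi)}$. The new hats of one level do not overlap, and each element carries at most two hats of its level. Therefore

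$$\sum_{\psi\in\Psi}(y-w_\psi,\psi)^2\le\sum_\ell\|\sigma_\ell\|_{L^2}^2\le2S.\tag{9}$$

*The remainder.* Both $\|G(w_\psi)\|$ and $\|G(y)\|$ are at most $\sqrt d$, so $\|w_\psi-y\|\le4\sqrt d$. Lemma 3.2 gives

$$\eta_\psi^2\lesssim\varepsilon^2d\left[(w_\psi,\psi)^2+M^2\theta_\ell^2\big(\|w_\psi\|_\psi^2+\|y\|_\psi^2\big)\right].$$

By Bessel's inequality and (9), $\sum_\Psi(w_\psi,\psi)^2\le2\|y\|^2+4S\lesssim M^2$. Since $|w_\psi'|\le|y_\ell'|+\sigma_\ell$, the sum of $\|w_\psi\|_\psi^2+\|y\|_\psi^2$ over the new hats of one level is also $O(M^2)$. Summing over the levels gives

$$\sum_{\psi\in\Psi}\eta_\psi^2\lesssim\varepsilon^2M^4d\le\delta^2d.\tag{10}$$

Parseval's identity and (8)–(10) now yield

$$\sqrt{d^+}\le\|G(y)\|\le\sqrt{2S}+O(\delta)\sqrt d.$$

Squaring and using (7), we obtain $d^+\le2(d-d^+)+O(\delta)d$. That is, $d^+\le(\frac23+O(\delta))d$. $\square$

In the form $C/(1+C)$, the two rates correspond to $C=3$ and $C=2$.

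*Remark 3.1*

For convergence from all of $W$ with a threshold depending on $k$, Lemma 3.2 can be omitted. The bound $\|DN\|\lesssim\delta$ already gives $\sum\eta_\psi^2\lesssim k\delta^2d$, which suffices when $k^2\varepsilon$ is small.

*Remark 3.2*

Bisection only serves to make the rate explicit. Suppose the meshes are nested and quasi-uniform, with sizes comparable to $\gamma^{-\ell}$ for some $\gamma>1$. The Gram matrix of $\Psi$ is then block diagonal, with one block for each refined element. The blocks have bounded size and condition number, so Parseval's identity and (9) hold up to constant factors. The same proof gives $d^+\lesssim d-d^++\delta d$, and hence a uniform factor below one for small $\delta$.

We next restrict every minimization to $W$.

**Corollary 3.2**

Take the density and norm of Theorem 3.1, the hierarchical basis and $\nu_1\ge1$. Restrict all minimizations in Algorithm 2.1 to $W$. If $|\varepsilon|$ is below a threshold that may depend on $k$, then $d_n\le\frac34d_{n-1}$ for every $z^0\in W$ and $n\ge1$.

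*Proof*

The point $\iota$ is interior to $W$ in $X$. If $\tilde H(z)\le\beta\le1$, then $\|z-\iota\|\le\sqrt\beta+O(\varepsilon)$ by Lemma 3.1(a) and (4). So we can fix $\beta>0$ with $\{\tilde H\le\beta\}\subset W$ for all small $\varepsilon$. On this set the restriction has no effect, and Theorem 3.1 applies. It remains to show that every cycle ends with $\tilde H\le\beta/2$.

For small $\varepsilon$, each step minimizes a strictly convex function on a compact interval whose ends depend continuously on $z\in W$. The result of the descending sweeps is therefore uniformly continuous in $(z,\varepsilon)$.

When $\varepsilon=0$, the unrestricted steps delete the coefficients of $z-\iota$ in $\Psi$, finest level first. Each deletion replaces $z$ by its chord on the support of the hat, which preserves monotonicity. Thus the restricted sweeps do the same, and end in $\iota+U_{\ell_0}$.

Consequently, as $\varepsilon\to0$, the coarse problem has an admissible point tending to $\iota$, uniformly in the starting point. The objective at that point tends to zero. $\square$

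## 4. COUNTEREXAMPLES

The following examples explain the three choices made in the introduction. They are not used in the proofs above. We take $k=2^J-1$ and $\ell_0=1$, and coarsen by deleting every second node.

**Proposition 4.1**

(a) With the Euclidean norm in (1), $\rho=1$ and fixed $\nu_1,\nu_2$, there are starting points in $W$ for which $d_1/d_0\to1$ as $k\to\infty$.

(b) For each $k$, choose a norm in (1) that does not depend on $\rho$. Suppose (2) holds for $\rho=1$ with $L/K$ bounded in $k$. Then these norms are uniformly equivalent to multiples of $\|\cdot\|_*$. Moreover, (2) cannot hold with bounded $L/K$ for $\rho=1+\varepsilon x$ with a fixed small $\varepsilon>0$.

(c) Take the norm $\|\cdot\|_*$, $\rho=1$, and the nodal $V(1,0)$ cycle with left-to-right sweeps restricted to $W$. There are starting points in $W$ for which $d_1/d_0\to1$.

*Proof*

(a) The residual $f=z-T(z)$ has entries $(z'(x_i-)-z'(x_i+))/(4k)$, and is an invertible linear function of $z-\iota$. Start from $f^0=\tau(1,\dots,1)$, with $\tau>0$ so small that $\{|f|\le|f^0|\}\subset W$.

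Each step projects $f$ orthogonally, so the squared lengths of its changes sum to at most $|f^0|^2$. Each change has at most three non-zero entries. These sum to zero unless the support of the hat touches the boundary, which happens in at most $2\nu J$ steps, where $\nu=\nu_1+\nu_2$. By the Cauchy–Schwarz inequality,

$$\sqrt k\,|f^1|\ge\sum_if^1_i\ge\big(\sqrt k-\sqrt{6\nu J}\big)|f^0|.$$

(b) Integrating (2) from $u$ shows that $\tilde H(z)/\|z-u\|_{1,W}^2$ lies in $[K/2,L/2]$. For $\rho=1$ we have $\|z-u\|=\|R\nabla H\|_*$, and the residuals fill a neighbourhood of zero. This proves the equivalence. Bounded $L/K$ for $\rho=1+\varepsilon x$ would then force $\|G(z)\|/\|z-u\|$ to vary over $W$ by a bounded factor.

Near $u$ this quotient is at most $2$, by Lemma 3.1. Now place the first $(k-1)/2$ generators at $0$ and the rest at $1$. Then $\|z\|=\sqrt k$. Two central indices have $t_i=\frac12$, and all others have $t_i=0$. For those two, $a_i=\varepsilon/(12\rho(s_i))$, so $\phi_i\gtrsim\varepsilon k$. Testing with $\min(x,1-x)$ gives $\|N(z)\|\gtrsim\varepsilon k$. Since $\|G(z)\|\ge\|N(z)\|-\sqrt k$ and $\|z-u\|\le\sqrt k+2$, the quotient tends to infinity.

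(c) A step adds a constant to $z'$ on each of the two elements supporting the hat, and moves their mean slopes towards each other. It is blocked if the element with the larger mean contains a zero slope.

Let $z'$ equal $b$ on $(0,\frac12)$, $9b$ on the next fine element and $0$ afterwards, where $b=(\frac12+\frac9k)^{-1}$. Then $d_0\to1$. Mark the point $\frac12$ by a bar. The finest sweep produces the slopes

$$\dots,b,b,b,5b\ \big|\ \tfrac52b,\tfrac54b,\dots$$

and leaves $z(\frac12)=1-5b/k$. The next sweep changes the last four slopes before the bar to $2b,2b,0,4b$. Its step at $\frac12$ is then blocked, because $2b>\frac{15}8b$.

On every coarser level, the element ending at $\frac12$ contains a zero slope. Its mean slope exceeds the slope $b$ to its left. It also exceeds the mean slope of its equally long right neighbour, since the rises across the two are at least $8b/k$ and at most $5b/k$. So $z$ no longer changes on $[0,\frac12]$ during this cycle, and $d_1\ge(2z(\frac12)-1)^2\to1$. $\square$

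Part (b) bears directly on the constant in Reference [4]. The Cauchy–Schwarz hypothesis there gives $C_2\ge K$ when applied on a single level. It gives $C_1^2C_2\ge K$ when applied to the telescoping sum along a stable decomposition near $u$. Hence $C_1^2C_2^2L/K^3\ge L/K$, which is unbounded in (b). This does not exclude a contraction on all of $W$ for fixed $\varepsilon$ with some other constant, and we leave that question open.

## 5. CONCLUSION

For nearly constant densities on an interval, with the residual measured in the dual norm, the uniform rate of the multilevel scheme follows from the identity (8) and Parseval's identity. One argument covers the nodal and hierarchical bases and every $V(\nu_1,\nu_2)$ cycle with exact unconstrained corrections, provided $|\varepsilon|\,\|z^0\|^3$ is small. The cost of evaluating the dual norm, inexact coarse solves and higher dimensions are not addressed here.
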